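\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\expmb}{\texttt{expmb}}
\newcommand{\gexpm}{\texttt{gexpm}}

\title{Sharp Localization Bounds for Columns of the\\ Matrix Exponential on Power-Law Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of approximating one column of $\exp\{\mP\}$ to 1-norm error $\eps\le 1/20$. Here $\mP$ is the random-walk matrix of a graph whose $k$th largest out-degree is at most $\max\{dk^{-p},\delta\}$, with $p\in(0,1]$ and $\delta$ fixed. For all $d$ and $\eps$, we determine up to a constant factor the number of non-zeros needed in the worst case over directed graphs. The work of a deterministic algorithm matches this number if $\delta\ge2$, and is within a factor $O(\log(1/\eps))$ of it if $\delta=1$. The work is at most $d^{1/p}\eps^{-o(1)}$ for $p<1$ and $d(1+\log d)\eps^{-o(1)}$ for $p=1$, which improves the $\tilde O(d^{1+1/p}\eps^{-3\delta/2})$ bound of Gleich and Kloster. On undirected $n$-node graphs whose $k$th largest degree is $O((n/k)^p)$ with $p<1$, all but any fixed fraction of the columns cost at most
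\[
\exp\Bigl\{\Bigl(\tfrac{p}{4(1-p)}+o(1)\Bigr)\tfrac{\log^2(1/\eps)}{\log\log(1/\eps)}\Bigr\},
\]
independently of $n$. The constant in this exponent is optimal for that class of graphs.
\end{abstract}

\section{Introduction}

Columns of the matrix exponential score the nodes of a network by their proximity to a seed, and they appear in link prediction, centrality, and clustering. This paper asks how much work it takes to approximate
\[
\vy=\exp\{\mP\}\ve_c ,
\]
where $c$ is the seed and $\mP$ is the column-stochastic random-walk matrix of a directed graph on $n$ nodes. Each node $i$ has out-degree $d_i\ge1$, and $P_{ji}=1/d_i$ for each edge $(i,j)$. An undirected edge counts as two directed edges. We call $\vx$ an \emph{$\eps$-approximation} if $\|\vy-\vx\|_1\le\eps$.

Write $d(k)$ for the $k$th largest out-degree. Given $p\in(0,1]$, an integer $\delta\ge1$, and a real number $d\ge\delta$, we call a graph \emph{$(d,\delta,p)$-skewed} if
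\begin{equation}\label{eq:skew}
d(k)\le\max\{dk^{-p},\delta\}\qquad\text{for all }k.
\end{equation}
This is the inequality used in \cite{GK15,GKN}. Those papers take $d$ and $\delta$ to be the maximum and minimum degrees, whereas we do not require either value to be attained. We also consider the usual scaling of a power law with the size of the graph,
\begin{equation}\label{eq:pl}
d(k)\le A\,(n/k)^p\qquad\text{for all }k,
\end{equation}
for a constant $A\ge1$. This is \eqref{eq:skew} with $d=An^p$ and $\delta=1$.

\subsection{Previous work}

Some assumption on the graph is necessary. A star already has a column that needs $\Omega(n)$ non-zeros \cite{GK15}, and Yang et al.\ \cite{YLPWL} prove an $\Omega(n)$ query bound for small constant 1-norm error on general graphs. Under \eqref{eq:skew}, the main theorem of Gleich and Kloster \cite{GK15} bounds the work of their Gauss--Southwell method \gexpm\ by
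\begin{equation}\label{eq:old}
O\bigl(\log(1/\eps)\,\eps^{-3\delta/2}\,d\,C_p\max\{\log d,\log(1/\eps)\}\bigr),
\end{equation}
where $C_1=d(1+\log d)$ and $C_p=O(d^{1/p})$ for $p<1$. We know of no later improvement of \eqref{eq:old} for the exponential.

Nassar, Kloster, and Gleich \cite{NKG,GKN} carried this analysis over to seeded PageRank with parameter $\alpha$. They show that $1+d+\delta^{-1}C_p(\alpha^2/\eps)^{\delta/(1-\alpha)}$ non-zeros suffice, and that $\delta-1$ can replace $\delta$ on undirected graphs with $\delta\ge2$. They also point out that their bound is trivial when $d$ is of order $n^p$, as in \eqref{eq:pl}. The same is true of \eqref{eq:old}.

Counting the nodes near the seed is a standard way to prove localization. It is applied to banded matrices in \cite{BR}, and to PageRank on bounded-degree graphs by Weare and Webber \cite[Lemma 3.2]{WW}. Vial and Subramanian \cite[Claim 1]{VS} apply it to a random seed in the directed configuration model, where moment assumptions give a neighborhood of constant expected size. Our worst-case upper bound is also a counting argument, made accurate to a constant factor under \eqref{eq:skew}.

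Our algorithm discards entries that are small relative to their degree. This idea comes from the truncated walks of Spielman and Teng \cite{ST} and the push methods of \cite{ACL,KG14}, whose error guarantees are degree-weighted. Limiting the size of each product is the idea behind \texttt{expmimv} \cite{GK15}, which was given without an accuracy guarantee.

\subsection{Our contributions}

We give a deterministic algorithm, \expmb, that returns an $\eps$-approximation on every graph and does not need to know $d$, $\delta$, $p$, or $A$. Throughout, $\eps\le1/20$, and $N\sim\log(1/\eps)/\log\log(1/\eps)$ is the Taylor degree for accuracy $\eps$.

Theorem~\ref{thm:main} identifies the worst-case number of non-zeros on directed skewed graphs, up to a factor depending only on $p$ and $\delta$. The work of \expmb\ matches it when $\delta\ge2$ and is within a factor $N$ of it when $\delta=1$. Compared with \eqref{eq:old}, the work loses a full factor of $d$, and $\eps^{-3\delta/2}$ becomes $\delta^N=\eps^{-o(1)}$. For $\eps=10^{-4}$ and $\delta=2$, these last two quantities are $10^{12}$ and $128$. For $p<1$ and fixed $\eps$, the optimal exponent of $d$ is strictly below $1/p$, so the work is sublinear even under \eqref{eq:pl}.

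The same proof sharpens the PageRank bounds above (Corollary~\ref{cor:pr}). A better analysis of \gexpm\ could not give our bound, because that method takes $\Omega(d^2)$ work on a star (Proposition~\ref{prop:star}).

Theorem~\ref{thm:typ} concerns undirected graphs that satisfy \eqref{eq:pl} with $p<1$. For all but a fixed fraction of the seeds, the work depends on neither $n$ nor the maximum degree. For $A\ge6$, we determine the leading term of its logarithm as $\eps\to0$. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\caption{Work for fixed $\eps\le1/20$, $p$, $\delta$, and $A$. The first three rows are optimal for both directed and undirected graphs.}\label{tab}
\begin{tabular}{lll}\toprule
Setting & Bound \eqref{eq:old} & This paper\\\midrule
\eqref{eq:skew}, $p=1$ & $O(d^2\log^2d)$ & $\Theta(d\log d)$\\
\eqref{eq:skew}, $p<1$ & $O(d^{1+1/p}\log d)$ & $\Theta(d^{(1-(1-p)^N)/p})$\\
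\eqref{eq:pl}, $p<1$ & $O(n^{1+p}\log n)$ & $\Theta(n^{1-(1-p)^N})$\\
\eqref{eq:pl}, $p<1$, undirected, $99\%$ of seeds & $O(n^{1+p}\log n)$ & $O(1)$\\\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:bkg}--\ref{sec:anl} fix the setting, describe the algorithm, and analyze its error. Section~\ref{sec:pow} treats worst-case seeds and Section~\ref{sec:typ} treats typical ones.

\section{Background}\label{sec:bkg}

\paragraph{The Taylor degree.}
Put $w_k=1/k!$ and $\tau_k=\sum_{j>k}w_j$. Then $\vy=\sum_kw_k\mP^k\ve_c$ and $\|\vy\|_1=\sum_kw_k=e$. Let $N$ be the least integer with $\tau_N\le\eps$, and define
\[
\theta=(\tau_{N-1}-\eps)/w_N\in(0,1].
\]
The number $\theta$ is the fraction of the last Taylor term that is needed, in the sense that
\begin{equation}\label{eq:theta}
\|\vy\|_1-\eps=\sum_{k<N}w_k+\theta w_N .
\end{equation}
Since $\tau_3>1/20$, we have $N\ge4$. For $k\ge1$ we have $1/k!\le\tau_{k-1}\le2/k!$ and $\tau_k\le\tau_{k-1}/2$. The first of these gives $N\sim\log(1/\eps)/\log\log(1/\eps)$.

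\paragraph{Measuring work.}
We charge one unit for an arithmetic operation, for reading a degree or one entry of an adjacency list, and for accessing an entry of a sparse vector. An algorithm must list the non-zeros of its output. A lower bound on non-zeros is therefore a lower bound on the work of every algorithm, including randomized ones.

\paragraph{Checking a degree bound.}
Suppose that $g$ is non-increasing and that the nodes can be listed so that the $k$th has degree at most $g(k)$. Then $d(k)\le g(k)$, because only the first $k-1$ nodes can have degree above $g(k)$. We use this to check our examples.

\section{Algorithm}\label{sec:alg}

The method \expmb\ evaluates a Taylor polynomial under a budget on the number of edges that it may use. Let $R=N+1$. A \emph{sweep} with budget $M$ starts from $\vu_0=\ve_c$, $\vx=w_0\ve_c$, and $B=M$. For $k=1,\dots,R$, step $k$ is as follows.
\begin{enumerate}
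\item The \emph{candidates} are the edges leaving the support of $\vu_{k-1}$. An edge leaving node $i$ has \emph{load} $(\vu_{k-1})_i/d_i$.
\item The \emph{allowance} is $\lfloor B/(R-k+1)\rfloor$. Select that many candidates of largest load, or all of them if there are fewer.
\item Form $\vu_k$ by adding the load of each selected edge to the node that it enters.
\item Add $w_k\vu_k$ to $\vx$, and subtract the number of selected edges from $B$.
\end{enumerate}
The algorithm runs sweeps with $M=R,2R,4R,\dots$ and returns the first $\vx$ that passes the test $\|\vx\|_1\ge\|\vy\|_1-\eps$. The value $\|\vy\|_1=\sum_kw_k$ is known in advance.

All edges leaving a node have equal load. The selection is therefore a weighted selection among the nodes in the support of $\vu_{k-1}$, with weights $d_i$, followed by reading a prefix of the last node's adjacency list. Repeated median finding \cite{BFPRT} performs the weighted selection in time linear in the size of the support. Unselected edges are never read. A sweep selects at most $M$ edges, so it costs $O(M+R)=O(M)$.

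\section{Analysis}\label{sec:anl}

The two lemmas of this section hold on every graph. Let $\lambda_k=\|\vu_{k-1}\|_1-\|\vu_k\|_1$ be the load dropped in step $k$.

\begin{lemma}\label{lem:basic}
In a sweep with budget $M$, every allowance is at least $\lfloor M/R\rfloor$, we have $0\le\vu_k\le\mP^k\ve_c$ entrywise, and
\begin{equation}\label{eq:err}
\|\vy-\vx\|_1=\|\vy\|_1-\|\vx\|_1\le\tau_R+\sum_{k=1}^R\tau_{k-1}\lambda_k .
\end{equation}
The algorithm \expmb\ returns an $\eps$-approximation. If every budget $M\ge M_0$ passes the test, its work is $O(M_0+R)$.
\end{lemma}

\begin{proof}
Step $k$ spends at most a $1/(R-k+1)$ fraction of $B$. Hence the ratio $B/(R-k+1)$ does not decrease from one step to the next, and it starts at $M/R$.

Since $0\le\vu_k\le\mP\vu_{k-1}$, induction gives $\vu_k\le\mP^k\ve_c$. Thus $0\le\vx\le\vy$, which proves the equality in \eqref{eq:err}. The common value is $\tau_R+\sum_{k=1}^Rw_k(\lambda_1+\dots+\lambda_k)$, and exchanging the sums gives the inequality.

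It follows that a sweep passes exactly when its error is at most $\eps$. A sufficiently large budget drops nothing and passes. Finally, the costs of the sweeps form a geometric series.
\end{proof}

Let $X_0=c,X_1,X_2,\dots$ be the random walk from the seed. The next lemma shows that the dropped load is small unless this walk is likely to meet a node of high degree.

\begin{lemma}\label{lem:loss}
If the allowance in step $k$ is at least $m\ge1$, then
\[
\lambda_k\le\sum_{j=0}^{k-1}\Pr\bigl[d_{X_j}>m^{1/k}\bigr].
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of edges that equal $(X_{k-1},X_k)$ with probability at least $1/m$. Then $|\mathcal H|\le m$. The algorithm selects the heaviest edges, so $\lambda_k$ is at most the total load outside $\mathcal H$. By Lemma~\ref{lem:basic}, the load of an edge is at most the probability that it equals $(X_{k-1},X_k)$. Hence $\lambda_k\le\Pr[(X_{k-1},X_k)\notin\mathcal H]$.

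A $k$-step trajectory whose first $k$ nodes all have degree at most $m^{1/k}$ has probability at least $1/m$, so its last edge lies in $\mathcal H$. A union bound completes the proof.
\end{proof}

\section{Networks with a Power-Law Degree Distribution}\label{sec:pow}

Our bound is expressed through a sequence that describes how fast a neighborhood can grow. Set $\beta_0=1$ and, for $k\ge0$,
\[
\beta_{k+1}=\begin{cases}\max\{d\beta_k^{1-p},\ \delta\beta_k\}&\text{if }p<1,\\ d(1+\log d)\,\delta^{k}&\text{if }p=1.\end{cases}
\]
In both cases $\beta_{k+1}\ge\delta\beta_k$. Define
\[
\Lambda=\beta_0+\beta_1+\dots+\beta_{N-1}+\theta\beta_N .
\]
We state the main result first and prove it after developing the upper and lower estimates.

\begin{theorem}\label{thm:main}
Let $p\in(0,1]$, let $\delta\ge1$ be an integer, let $d\ge\delta$, and let $0<\eps\le1/20$. The following hold with constants that depend only on $p$ and $\delta$.
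\begin{enumerate}
\item[(a)] For every $(d,\delta,p)$-skewed graph and every seed, there is an $\eps$-approximation with $O(\Lambda)$ non-zeros. The work of \expmb\ is $O(\Lambda)$ if $\delta\ge2$ and $O(N\Lambda)$ if $\delta=1$.
\item[(b)] Some directed $(d,\delta,p)$-skewed graph with minimum out-degree $\delta$ has a seed for which every $\eps$-approximation has $\Omega(\Lambda)$ non-zeros.
\end{enumerate}
\end{theorem}

To read the bound for $p<1$, put $\gamma_k=(1-(1-p)^k)/p$. Since $\gamma_{k+1}=1+(1-p)\gamma_k$, induction gives
\begin{equation}\label{eq:gamma}
d^{\gamma_k}\le\beta_k\le d^{\gamma_k}\delta^k .
\end{equation}
Also $\Lambda\le(N+1)\beta_N$ and $N^2\delta^N=\eps^{-o(1)}$. The work is thus at most $d^{\gamma_N}\eps^{-o(1)}$ for $p<1$, where $\gamma_N<1/p$, and at most $d(1+\log d)\eps^{-o(1)}$ for $p=1$. The $o(1)$ terms are uniform in $d$.

\subsection{Bounding the Edges Near the Seed}

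Let $v_0=1$. For $k\ge1$, let $v_k$ count the edges that leave nodes at distance exactly $k-1$ from the seed. At most $v_k$ nodes lie at distance $k$.

\begin{lemma}\label{lem:vol}
In a $(d,\delta,p)$-skewed graph, $v_k\le C\beta_k$ for all $k$, where $C=2$ if $p=1$ and $C=2\,(2/(1-p))^{1/p}$ if $p<1$.
\end{lemma}

\begin{proof}
Let $K=(d/\delta)^{1/p}$. Only nodes of rank at most $K$ can have degree above $\delta$. Therefore
\[
E:=\sum_i\max\{d_i-\delta,0\}\le\sum_{k\le K}dk^{-p}\le
\begin{cases}d(1+\log d)&\text{if }p=1,\\ \delta K/(1-p)&\text{if }p<1.\end{cases}
\]
If $E_k$ is the contribution to $E$ of the nodes at distance $k$, then $v_{k+1}\le\delta v_k+E_k$. The $E_k$ sum to at most $E$, so
\begin{equation}\label{eq:unroll}
v_k\le\delta^{k-j}v_j+\delta^{k-j-1}E\qquad(k>j).
\end{equation}
For $p=1$, take $j=0$ and use $\delta\le d$.

For $p<1$, let $C_0=C/2$, and let $\kappa$ be the first index with $\beta_\kappa\ge2^{-1/p}K$. If $k<\kappa$, then
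\[
\delta\beta_k=(\beta_k/K)^p\,d\beta_k^{1-p}<\tfrac12d\beta_k^{1-p}.
\]
Hence $\beta_{k+1}=d\beta_k^{1-p}>2\delta\beta_k$, which also shows that $\kappa$ is finite. By \eqref{eq:skew}, any $m$ nodes have at most $dm^{1-p}/(1-p)+\delta m$ out-edges. So for $k<\kappa$, the bound $v_k\le C_0\beta_k$ implies
\[
v_{k+1}\le\Bigl(\frac{C_0^{1-p}}{1-p}+\frac{C_0}{2}\Bigr)\beta_{k+1}=C_0\beta_{k+1}.
\]
Thus $v_k\le C_0\beta_k$ for all $k\le\kappa$. For $k>\kappa$, apply \eqref{eq:unroll} with $j=\kappa$. Since $K/(1-p)\le C_0\beta_\kappa$, this gives $v_k\le2C_0\delta^{k-\kappa}\beta_\kappa\le C\beta_k$.
\end{proof}

\subsection{Graphs that Attain the Bound}

A large neighborhood forces many non-zeros only if the walk spreads evenly over it. The following lemma makes that requirement precise.

\begin{lemma}\label{lem:count}
Let $k_0\le N\le H$. Let $U_{k_0},\dots,U_H$ be disjoint non-empty node sets with non-decreasing sizes $n_k$, and let $\vpi_k$ be the uniform distribution on $U_k$. Suppose that
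\[
\tau_H+\sum_{k=k_0}^Hw_k\|\mP^k\ve_c-\vpi_k\|_1<\tfrac12\theta w_N .
\]
Then every $\eps$-approximation has more than $\sum_{k=k_0}^{N-1}n_k+\frac12\theta n_N$ non-zeros.
\end{lemma}

\begin{proof}
Let $S$ be a node set of at most that size. By hypothesis,
\[
\sum_{i\in S}y_i<\sum_{k<k_0}w_k+\sum_{k=k_0}^H\frac{w_k}{n_k}|S\cap U_k|+\tfrac12\theta w_N .
\]
The ratios $w_k/n_k$ are non-increasing. The middle sum is therefore at most the value obtained by filling the sets $U_k$ in order, allowing fractions, which is $\sum_{k=k_0}^{N-1}w_k+\frac12\theta w_N$. By \eqref{eq:theta}, $\sum_{i\in S}y_i<\|\vy\|_1-\eps$. Every vector supported on $S$ thus has error greater than $\eps$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $k_0=0$ if $p<1$ and $k_0=3$ if $p=1$. For every $H\ge4$, there is a $(d,\delta,p)$-skewed graph with minimum out-degree $\delta$ and a seed $c$ with the following property. For $k_0\le k\le H$, the vector $\mP^k\ve_c$ is uniform on a set $U_k$ of size $n_k=\Omega(\beta_k)$. These sets are disjoint, their sizes are non-decreasing, and the constant depends only on $p$ and $\delta$.
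\end{lemma}

\begin{proof}
Each graph is a tree of depth $H$ directed away from its root $c$, with $U_k$ as its $k$th level. We give every leaf $\delta$ edges into $U_1$.

\emph{The case $p<1$.} Let $n_0=1$. Give each node of $U_k$, for $k<H$, exactly
\[
D_k=\max\bigl\{\lfloor d(2n_k-1)^{-p}\rfloor,\ \delta\bigr\}
\]
children, so that $n_{k+1}=n_kD_k$. The walk is uniform on each level, and the $D_k$ are non-increasing. If $D_k>\delta$, then all earlier $D_j$ are at least $2$, so $n_0+\dots+n_k\le2n_k-1$. Listing the nodes level by level now verifies \eqref{eq:skew}.

Because $\max\{\lfloor z\rfloor,1\}\ge z/2$, we have
\[
\max\{\tfrac14dn_k^{1-p},\ \delta n_k\}\le n_{k+1}\le\max\{dn_k^{1-p},\ \delta n_k\}.
\]
Induction gives $4^{-1/p}\beta_k\le n_k\le\beta_k$.

\emph{The case $p=1$.} If $d<10\delta^3$, the complete $\delta$-ary tree suffices. Otherwise let $s=\lfloor\log_2(d/(5\delta^3))\rfloor\ge1$. For each $i=1,\dots,s$, the root has $\delta$ children of type $i$. A child of type $i$ has $\delta2^i$ children, and each of those has $\delta2^{s-i}$ children. Every other internal node has $\delta$ children.

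The walk reaches each node of $U_3$ with probability $1/(\delta^3s2^s)$. It is therefore uniform on $U_k$ for $k\ge3$, and
\[
n_k=\delta^ks2^s\ge\delta^{k-3}sd/10=\Omega(\beta_k).
\]
For any $t>0$, the number of nodes in levels $0$, $1$, and $2$ with at least $t$ children is at most
\begin{equation}\label{eq:count}
\frac{\delta s}{t}+\frac{2\delta^22^s}{t}+\sum_{i\ge1:\ \delta2^{s-i}\ge t}\delta^22^i\ \le\ \frac{5\delta^32^s}{t}\ \le\ \frac dt .
\end{equation}
All other nodes have degree $\delta$. So $d(k)=t>\delta$ implies $k\le d/t$, which is \eqref{eq:skew}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
For (a), let
\[
V_k=C\sum_{j=1}^k\beta_j,\qquad W=\sum_{k=1}^{N-1}V_k+\lceil\theta V_N\rceil .
\]
The support of $\vu_{k-1}$ lies within distance $k-1$ of the seed. By Lemma~\ref{lem:vol}, step $k$ has at most $V_k$ candidates.

Consider a sweep with $M\ge4W$. Steps $1,\dots,N-1$ spend at most $W$ in total, so $B\ge3W$ at the start of every step $k\le N$. For $k<N$ we have $W\ge(N-k)V_k$, and therefore
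\[
\frac{B}{R-k+1}\ge\frac{3(N-k)}{N-k+2}\,V_k\ge V_k .
\]
These steps drop nothing. In step $N$, a total load of $1$ is spread over at most $V_N$ candidates, and the allowance is at least $\lceil\theta V_N\rceil$. The heaviest $\lceil\theta V_N\rceil$ candidates, or all of them if there are fewer, carry load at least $\theta$. By \eqref{eq:theta}, the sweep passes. Since $W\ge N$, Lemma~\ref{lem:basic} bounds the work by $O(W)$.

The quantities $V_1,\dots,V_{N-1}$ and $\theta V_N$ are each at most $C\Lambda$, so $W=O(N\Lambda)$. If $\delta\ge2$, then $V_k\le2C\beta_k$ and $W=O(\Lambda)$. For every $\delta$, the Taylor terms of degree below $N$ and those heaviest edges of step $N$ already form an $\eps$-approximation. It has at most $1+V_{N-1}+\lceil\theta V_N\rceil=O(\Lambda)$ non-zeros.

For (b), choose $H\ge N$ with $\tau_H<\theta w_N/2$, and apply Lemma~\ref{lem:count} to the graph of Lemma~\ref{lem:tree}. This forces $\Omega(\sum_{k=k_0}^{N-1}\beta_k+\theta\beta_N)$ non-zeros. Since $k_0\le3<N$ and the $\beta_k$ are non-decreasing, the expression in parentheses is at least $\Lambda/4$. \qed

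\subsection{Consequences}

When $\eps$ is fixed, the factor $N$ is a constant and the lower bound extends to undirected graphs. The proof is in the appendix.

\begin{corollary}\label{cor:fixed}
Fix $\eps\le1/20$, $p$, and $\delta$. As $d\to\infty$, the optimal worst-case work on $(d,\delta,p)$-skewed graphs is $\Theta(d^{\gamma_N})$ if $p<1$ and $\Theta(d\log d)$ if $p=1$. For fixed $p<1$ and $A\ge1$, the optimal worst-case work on $n$-node graphs satisfying \eqref{eq:pl} is $\Theta(n^{1-(1-p)^N})$. These statements remain true if only undirected graphs are allowed.
\end{corollary}

The proof of Theorem~\ref{thm:main} used only that the weights $w_k$ are positive, non-increasing, and summable, and that $N\ge4$. Taking $w_k=(1-\alpha)\alpha^k$, for which $\tau_k=\alpha^{k+1}$, gives the following.

\begin{corollary}\label{cor:pr}
Let $0<\alpha<1$ and $0<\eps<\alpha^4$. Theorem~\ref{thm:main} holds for the seeded PageRank vector $(1-\alpha)(\boldsymbol I-\alpha\mP)^{-1}\ve_c$, with $N$, $\theta$, and the algorithm defined from these weights. The constants do not depend on $\alpha$.
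\end{corollary}

Here $\delta^N\le(1/\eps)^{\log\delta/\log(1/\alpha)}$. For $\delta\ge2$, this exponent is optimal on directed graphs. It is smaller than both of the exponents $\delta/(1-\alpha)$ and $(\delta-1)/(1-\alpha)$ in \cite{GKN}.

We close the section by returning to \gexpm. With Taylor degree $N'\ge N$, that method keeps residuals $\vr_0,\dots,\vr_{N'}$, initially zero except for $\vr_0=\ve_c$. Each step removes a largest entry $\rho$, say at node $i$ of $\vr_j$, and adds $\rho\mP\ve_i/(j+1)$ to $\vr_{j+1}$ if $j<N'$. Its stopping rule cannot be met while $\sum_j\|\vr_j\|_1>\eps$.

\begin{proposition}\label{prop:star}
On the undirected star with $d$ leaves, with the seed at the center and $\eps\le1/20$, the work of \gexpm\ is $\Omega(d^2)$. This graph is $(d,1,p)$-skewed for every $p$.
\end{proposition}

\begin{proof}
After the first step, $\vr_1$ equals $1/d$ at each leaf, and it receives nothing further. At least $d/2$ of these entries must be removed. Each removal adds $1/(2d)$ to $(\vr_2)_c$, so three of them raise that entry above $1/d$ unless it is removed in between. Hence $(\vr_2)_c$ is removed between the first and last of any four consecutive removals from $\vr_1$. This happens $\Omega(d)$ times and updates $d$ entries each time.
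\end{proof}

\section{Typical Seeds in Undirected Networks}\label{sec:typ}

In an undirected graph, the nodes of high degree can attract the walks of only a few seeds. This removes the dependence on $n$ for the remaining seeds. In this section $0<p<1$, and we write
\[
a=\frac{1-p}{p},\qquad \Phi(L)=\frac{L^2}{4a\log L}.
\]
A $(d,\delta,p)$-skewed graph with $d^{1/p}\le n$ satisfies \eqref{eq:pl} with $A=\delta$. For $p<1$, part (a) below thus covers every undirected graph on which \eqref{eq:old} is sublinear.

\begin{theorem}\label{thm:typ}
Fix $0<p<1$ and $A\ge1$.
\begin{enumerate}
\item[(a)] Let $0<\eps\le1/20$, $0<\eta<1$, and $L=\log(1/(\eps\eta))$. On every undirected graph satisfying \eqref{eq:pl}, the work of \expmb\ is at most $\exp\{(1+o(1))\Phi(L)\}$ for all but $\eta n$ seeds.
\item[(b)] Let $A\ge6$ and $L=\log(1/\eps)$. For all sufficiently small $\eps$, some connected undirected graph satisfies \eqref{eq:pl} and has the following property. For every seed, every $\eps$-approximation has at least $\exp\{(1-o(1))\Phi(L)\}$ non-zeros.
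\end{enumerate}
The $o(1)$ terms depend only on $p$, $A$, and $L$, and tend to zero as $L\to\infty$.
\end{theorem}

For fixed $\eta$, the two exponents agree to leading order. The upper bound rests on two lemmas. The first uses the standard comparison with the stationary distribution, as in \cite{ST}. The second is a calculation that we defer to the appendix.

\begin{lemma}\label{lem:hub}
Let an undirected graph satisfy \eqref{eq:pl}, and put $A'=A^{1/p}/(1-p)$. If the seed is uniformly random, then $\Pr[d_{X_j}>t]\le A't^{-a}$ for all $j\ge0$ and $t>0$.
\end{lemma}

\begin{proof}
The degree vector is fixed by $\mP$ and dominates the all-ones vector. Hence $\Pr[X_j=i]\le d_i/n$. If $b$ nodes have degree above $t$, then \eqref{eq:pl} gives $b\le n(A/t)^{1/p}$. Their degrees sum to at most $An^pb^{1-p}/(1-p)\le nA't^{-a}$.
\end{proof}

\begin{lemma}\label{lem:F}
Let $F(T)=\max_{k\ge1}k(T+3k-k\log k)$. As $T\to\infty$, we have $F(T)\le(1+o(1))T^2/(4\log T)$.
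\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:typ}(a).}
Put $T=\log(4A'/(\eps\eta))$ and $m=\lceil\exp\{F(T)/a\}\rceil$. For each seed $c$, define
\[
g(c)=\sum_{k=1}^R\tau_{k-1}\sum_{j=0}^{k-1}\Pr\bigl[d_{X_j}>m^{1/k}\mid X_0=c\bigr].
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:loss}, every sweep with $M\ge Rm$ has error at most $\tau_R+g(c)\le\eps/2+g(c)$.

The choice of $m$ gives $m^{-a/k}\le e^{-T}e^{-3k}k^k$. We also have $k\tau_{k-1}\le2k/k!\le2(2e/k)^k$. Lemma~\ref{lem:hub} now yields
\[
\frac1n\sum_cg(c)\le A'\sum_{k=1}^Rk\tau_{k-1}m^{-a/k}\le2A'e^{-T}\sum_{k\ge1}(2/e^2)^k\le\frac{\eps\eta}{2}.
\]
By Markov's inequality, $g(c)\le\eps/2$ for all but $\eta n$ seeds. For those seeds, every budget $M\ge Rm$ passes and the work is $O(Rm)$. Since $R=O(L)$ and $T=L+O(1)$, Lemma~\ref{lem:F} gives the stated bound. \qed

\paragraph{Proof of Theorem~\ref{thm:typ}(b).}
We connect every seed to a rapidly expanding core through nodes of doubly exponentially increasing degree. Such chains are familiar from the study of distances in random power-law graphs \cite{CL}.

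\emph{Parameters.} Let $r=\lfloor L/(2\log L)\rfloor$, $q=\lfloor e^{L/(2a)}\rfloor$, and $\Delta=rq$. Let $h$ be the least positive integer with $\Delta^{(1-p)^{h-1}}\le2$, so that $h=O(\log L)$. For $1\le i\le h$, put $z_i=\Delta^{(1-p)^{h-i}}$ and $D_i=\lceil z_i\rceil$. Then $1<z_1\le2$, $D_i\ge2$, and $D_h=\Delta$. Since $z_j=(z_{j+1}/z_j)^a$,
\begin{equation}\label{eq:prod}
z_1z_2\cdots z_{i-1}=(z_i/z_1)^a .
\end{equation}

\emph{The graph.} The core is $U_h=\{0,\dots,q\}^r$, with two nodes adjacent when they differ in exactly one coordinate. Each core node has $\Delta$ neighbors in the core. For $i=h,\dots,1$, attach $D_i$ new children to every node of $U_i$, and call the set of these children $U_{i-1}$. Nodes of $U_0$ have degree $1$, nodes of $U_i$ with $1\le i<h$ have degree $D_i+1$, and core nodes have degree $2\Delta$. For $i\ge1$, the degrees in $U_i$ are thus at most $3z_i$.

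List the nodes in the order $U_h,U_{h-1},\dots,U_0$. By \eqref{eq:prod} and $1+a=1/p$, a node of $U_i$ with $i\ge1$ has position
\[
k\le2|U_i|\le\frac{2n}{z_1\cdots z_i}\le n\,(2/z_i)^{1/p}.
\]
Its degree is at most $3z_i\le6(n/k)^p$, so \eqref{eq:pl} holds.

\emph{The mass in the core.} From any seed, the walk climbs directly to the seed's ancestor in the core with probability at least
\[
\prod_{i=1}^{h-1}(3z_i)^{-1}\ge3^{-h}\Delta^{-a},
\]
and the climb takes at most $h$ steps. There are $q^r$ core nodes that differ from this ancestor in every coordinate. Each is reached in $r$ further steps with probability at least $r!/(2rq)^r\ge(2eq)^{-r}$. Each of these nodes therefore has an entry of $\vy$ of at least $\mu/q^r$, where
\[
\mu=\frac{3^{-h}\Delta^{-a}(2e)^{-r}}{(h+r)!}.
\]
For large $L$ we have $h+r\le L/\log L$, and so
\[
\log(h+r)!\le h\log L+r(\log L-\log\log L).
\]
Using $r\log L\le L/2$ and $a\log q\le L/2$, we obtain
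\[
\log(1/\mu)\le L-r\log\log L+O(r+\log^2L).
\]
Thus $\mu>2\eps$ for large $L$. An $\eps$-approximation must then be non-zero on more than $q^r/2$ of these nodes, and $\log(q^r/2)=(1-o(1))\Phi(L)$. \qed

\section{Conclusions \textit{\&} Future Work}

On directed graphs with a power-law degree bound, a one-line recursion determines the worst-case localization of a column of $\exp\{\mP\}$ up to a constant factor. On undirected graphs satisfying \eqref{eq:pl} with $p<1$, most columns are far cheaper than the worst one. A single deterministic algorithm achieves both of our work bounds.

\paragraph{Remaining gaps.}
For $\delta=1$, the bound on non-zeros is tight, but a factor $N$ separates our upper and lower bounds on work. On undirected graphs, we have matched the worst-seed upper bound only for fixed $\eps$. Theorem~\ref{thm:typ} is sharp in the leading term of the exponent for fixed $\eta$ and $A\ge6$, and we have not determined the optimal joint dependence on $\eps$ and $\eta$.

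\paragraph{Implementations.}
Our results are theoretical, and we have not tested \expmb\ on real networks. A comparison with the methods of \cite{GK15} would show whether the edge budget also helps in practice.

\appendix
\section{Appendix -- Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The upper bounds follow from Theorem~\ref{thm:main}(a) and \eqref{eq:gamma}, with $d=An^p$ and $\delta=1$ in the case of \eqref{eq:pl}. For the lower bounds, it suffices to give undirected examples. Take the trees of Lemma~\ref{lem:tree} with $d/2$ in place of $d$, omit the extra edges from the leaves, and forget the directions. This at most doubles the degree of an internal node, and leaves have degree $1$.

Let $p<1$, and fix $H\ge N$ with $\tau_H<\theta w_N/2$. For $k<H$, we have $n_k\le\delta^kd^{\gamma_k}$, so $D_k=\Omega(d^{(1-p)^k})\to\infty$. For large $d$, the degrees in level $k$ are therefore at most $2D_k\le d(2n_k-1)^{-p}$, and the tree satisfies \eqref{eq:skew}. With probability $1-o(1)$, the walk moves away from the root in each of its first $H$ steps. Conditioned on this event, it is uniform on each level. Lemma~\ref{lem:count} thus applies for large $d$ and forces $\theta n_N/2=\Omega(d^{\gamma_N})$ non-zeros.

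With $d=An^p$ and $\delta=1$, this tree has $O(d^{\gamma_H})=o(n)$ nodes. Pad it to $n$ nodes with disjoint edges, and with one three-node path if parity requires it. The middle node of that path can be listed at a position $o(n)$, so \eqref{eq:pl} holds for large $n$. Finally, $d^{\gamma_N}=\Theta(n^{1-(1-p)^N})$.

Let $p=1$, and keep only levels $0$ through $3$. A node of degree at least $t>1$ has at least $t/2$ children. By \eqref{eq:count} with $d/2$ in place of $d$, there are at most $d/t$ such nodes, so \eqref{eq:skew} holds. The edge to the parent multiplies the probability of each downward step from level $1$ by at least $2/3$, and from level $2$ by at least $1/2$. Every node of $U_3$ therefore has an entry of $\vy$ of at least $w_3/(3n_3)=1/(18n_3)$. An error of at most $1/20$ requires at least $n_3/10=\Omega(d\log d)$ non-zeros.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
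We have $3k-k\log k\le e^2$ for all $k\ge1$. For $k\le T/\log^2T$, the expression being maximized is thus $O(T^2/\log^2T)$. For larger $k$, we have $\log k-3\ge\sigma$, where $\sigma=\log T-2\log\log T-3$ is positive for large $T$. The expression is then at most $k(T-\sigma k)\le T^2/(4\sigma)$. Since $\sigma=(1-o(1))\log T$, the claim follows.
\end{proof}

\end{document}
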